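\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\square$\par\medskip}

\title{When does an order restriction help in estimating the variances of two scale mixtures of normal distributions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider componentwise estimation of the ordered variances of two normal scale mixtures, each with its own mixing variable, under squared error loss and entropy loss. For independent mixing variables, and under a mild moment condition on the population of interest, we determine exactly when the order restriction can be used to improve the best affine equivariant estimator (BAEE). Let $T$ be the logarithm of the mixing variable of the other population, taken with the appropriate sign. The BAEE is dominated by a monotone equivariant estimator if and only if $P(T>t)=O(t^{-2})$, by an equivariant estimator if and only if $P(T>t)=O(t^{-1})$, and by some function of the two sums of squares if and only if $P(t<T\le t+1)=O(t^{-1})$. Thus the restriction may be useless, or it may be usable only by giving up scale equivariance. We also give an exact criterion for equivariant improvement when the mixing variables are dependent and have light tails. The results are applied to multivariate $t$ and log-regularly varying mixtures.
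\end{abstract}

\section{Introduction}
It is often known in advance which of two sources of data is the more precise. A reference instrument, for example, is not expected to have a larger variance than a field instrument. In the familiar models this knowledge lets us use the sample from one population to reduce the risk in estimating the variance of the other. We ask whether this remains true when each source undergoes its own random change of scale.

The decision theoretic study of two ordered parameters goes back to \citet{BC68}, \citet{CS70} and \citet{BZ74}. \citet{KS94} improved the best equivariant estimator for independent location or scale families with monotone likelihood ratio, using the method of \citet{K94}. \citet{GM23} extended their results to dependent observations under a monotonicity assumption on conditional distributions. \citet{HK23} showed that a truncated estimator of the smaller of two means is an improvement for log-concave or log-convex densities. These general results give sufficient conditions on the shape of the densities. The estimators they produce are equivariant, with a correction that is monotone in the difference or ratio of the two statistics.

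For scale mixtures, the one-sample problem was treated by \citet{PK05} and recently by \citet{Ko26}. Ordered scales of exponential mixtures were considered by \citet{P17} and \citet{MP25}. \citet{BP26} studied two normal scale mixtures with ordered variances, and obtained truncated and smooth improvements on the best affine equivariant estimator (BAEE). In their model one mixing variable is shared by both populations. It cancels from the ratio of the sums of squares, so its distribution enters these improvements only through a constant factor. Separately collected samples, such as two independent multivariate $t$ samples, have separate mixing variables. Nothing then cancels, and the mixture densities need not satisfy any shape condition. We know of no earlier necessary and sufficient condition for improvement in this situation.

Let $\tau_1,\tau_2$ be positive random variables with a known joint distribution. Given $(\tau_1,\tau_2)$, we observe independent statistics
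\begin{equation}\label{model}
\boldsymbol X_i\sim N_{p_i}\Big(\boldsymbol\theta_i,\frac{\sigma_i^2}{\tau_i}I\Big),\qquad S_i\sim\frac{\sigma_i^2}{\tau_i}\chi^2_{m_i},\qquad i=1,2,
\end{equation}
where $\boldsymbol\theta_i\in\mathbb R^{p_i}$ and $\sigma_1\le\sigma_2$ are unknown. The model of \citet{BP26} is the case $\tau_1=\tau_2$. We write $V_i=\tau_iS_i/\sigma_i^2\sim\chi^2_{m_i}$. The loss in estimating $\sigma_i^2$ by $\delta$ is $L(\delta/\sigma_i^2)$, and an index $k$ distinguishes the two cases:
\begin{align*}
&\text{squared error loss }(k=2):\quad L(t)=(t-1)^2,\\
&\text{entropy loss }(k=1):\quad L(t)=t-\ln t-1.
\end{align*}
When $\sigma_i^2$ is being estimated we assume
\begin{equation}\label{moment}
E\big[(1+\tau_i^{-k})\,|\ln\tau_i|^3\big]<\infty .
\end{equation}
This exceeds what is needed for a finite risk only by logarithmic factors. It concerns only the mixing variable of population $i$.

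The estimators that are equivariant under separate affine transformations of the two samples are the multiples of $S_i$. Their risk is convex in the multiplier, and $tL'(t)=k(t^k-t^{k-1})$. This gives the following standard fact.

\begin{lemma}\label{baee}
The BAEE of $\sigma_i^2$ is $\delta_{0i}=\alpha_iS_i$, where
\[
\alpha_i=\frac{E(\tau_i^{1-k})}{(m_i+2k-2)E(\tau_i^{-k})}.
\]
The variable $U=\delta_{0i}/\sigma_i^2$ satisfies $E(U^k)=E(U^{k-1})$.
\end{lemma}

Estimators that use $\|\boldsymbol X_i\|^2$ can improve on $\delta_{0i}$ through the effect discovered by \citet{S64}, whether or not the variances are ordered. To isolate the value of the ordering we consider location invariant estimators, that is, functions of $(S_1,S_2)$. Among them we distinguish three nested classes:
\[
\mathcal M_i=\{\phi(S_2/S_1)S_i:\phi\text{ monotone}\}\ \subset\ \mathcal E_i=\{\phi(S_2/S_1)S_i\}\ \subset\ \mathcal A=\{\delta(S_1,S_2)\},
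\]
all functions being positive and measurable. The members of $\mathcal E_i$ are equivariant under a common change of scale, which preserves the restriction; we call them equivariant. The class $\mathcal M_i$ contains the usual truncated and Brewster--Zidek type estimators based on $S_2/S_1$.

For a real random variable $T$, consider the following conditions as $t\to\infty$:
\begin{align}
P(T>t)&=O(t^{-2}),\tag{T1}\\
P(T>t)&=O(t^{-1}),\tag{T2}\\
P(t<T\le t+1)&=O(t^{-1}).\tag{T3}
\end{align}
Take $T=\ln\tau_2$ if $i=1$ and $T=-\ln\tau_1$ if $i=2$. Our main result is that, for independent $\tau_1$ and $\tau_2$, \emph{the BAEE is inadmissible in $\mathcal M_i$, $\mathcal E_i$ and $\mathcal A$ exactly under {\rm(T1)}, {\rm(T2)} and {\rm(T3)}, respectively}. The criteria do not depend on the degrees of freedom, on which of the two losses is used, or on the distribution of $\tau_i$.

Several ideas in the proofs are classical. The necessity argument uses the method of \citet{Bl51}, with a bound on the Bayes risk difference of the kind found in \citet{S59} and \citet{Br71}. Condition (T2) is the one that characterizes a weighted Hardy inequality \citep{M72}. Our estimators are superpositions of step corrections, as in \citet{Br68}, \citet{BZ74} and \citet{K94}. Best invariant estimators are also known to be inadmissible in other settings, when a moment condition fails \citep{Pe70,F81} or when there are several nuisance coordinates \citep{Po75}. Here the cause is the order restriction itself (Remark \ref{unrestricted}).

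Section \ref{sec2} proves the main result for $\sigma_1^2$, and Section \ref{sec3} transfers it to $\sigma_2^2$. Section \ref{sec4} deals with dependent mixing variables. Section \ref{sec5} contains applications, which show that every case occurs.

\section{Estimation of $\sigma_1^2$}\label{sec2}
In this section and the next, $\tau_1$ and $\tau_2$ are independent. The letters $c$ and $C$ denote positive constants, free of the unknown parameters, whose values may change. We pass to logarithms and write
\[
X=\ln S_1=a+\varepsilon,\qquad Y=\ln S_2=b-\zeta,\qquad \zeta=T+W,
\]
where $a=\ln\sigma_1^2$, $b=\ln\sigma_2^2$, $\varepsilon=\ln(V_1/\tau_1)$, $T=\ln\tau_2$ and $W=-\ln V_2$. The restriction becomes $\Delta=b-a\ge0$, and
\[
Z=\ln(S_2/S_1)=Y-X=\Delta-\varepsilon-\zeta .
\]
The variables $\varepsilon,T,W$ are independent. Each of $\varepsilon,W,\zeta$ has a positive continuous density on $\mathbb R$, and $E(W^2)<\infty$. We have $U=\alpha_1e^{\varepsilon}$, and \eqref{moment} gives
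\begin{equation}\label{mom2}
E\big[(1+U^k)(1+|\varepsilon|)^3\big]<\infty,\qquad E\big[L(U)(1+\varepsilon^2)\big]<\infty .
\end{equation}
We also put $B=U^{2k-2}$.

Every member of $\mathcal A$ can be written as $u(X,Y)\delta_{01}$. Its gain in risk over the BAEE is
\[
G_u(a,b)=E\,\ell(u(X,Y)),
\]
where
\begin{equation}\label{ell}
\ell(u)=L(U)-L(uU)=\begin{cases}(1-u^2)U^2-2(1-u)U,&k=2,\\ (1-u)U+\ln u,&k=1.\end{cases}
\end{equation}
The gain is defined for all $(a,b)\in\mathbb R^2$ and may equal $-\infty$. We first bound its weighted averages over $a$.

\begin{lemma}\label{hardy}
There is a constant $C$ such that, for all $u$ and $b$ and every Lipschitz function $h$ with compact support,
\[
\int h(a)^2\,G_u(a,b)\,da\le C\int h'(a)^2\,da .
\]
\end{lemma}

\begin{proof}
The variable $Y$ is independent of $\varepsilon$ and its law does not involve $a$. By conditioning on $Y$ we may suppose that $u$ depends on $X$ alone. Since $\ell\le L(U)$, we may interchange the integrals and substitute $x=a+\varepsilon$. The left side becomes
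\[
\int E\big[H^2\ell(u(x))\big]\,dx,\qquad H=h(x-\varepsilon).
\]
Fix $x$, write $u=u(x)$ and $\ell=\ell(u)$, and put
\[
\bar H_r=\frac{E(U^rH)}{E(U^r)}\quad(r=k-1,k),\qquad d=\bar H_k-\bar H_{k-1}.
\]
For any constant $\bar H$,
\begin{equation}\label{split}
E(H^2\ell)=\bar H^2E(\ell)+2\bar H\,E[(H-\bar H)\ell]+E[(H-\bar H)^2\ell].
\end{equation}
We bound the sum of the first two terms by means of \eqref{ell} and Lemma \ref{baee}.
\begin{itemize}
\item Let $k=2$. Then $E(U)=E(U^2)\le1$ and $E(\ell)=-(1-u)^2E(U)$. With $\bar H=\bar H_2$ and $v=\bar H(1-u)$, the sum equals $E(U)(-v^2+4vd)\le4d^2$.
\item Let $k=1$ and $u\le1$. Then $E(\ell)=-L(u)\le-(1-u)^2/2$. With $\bar H=\bar H_0$ and $v=\bar H(1-u)$, the sum is at most $-v^2/2+2vd\le2d^2$.
\item Let $k=1$ and $u>1$. Then $E(\ell)=-L(u)\le-(\ln u)^2/2$. With $\bar H=\bar H_1$ and $v=\bar H\ln u$, the sum is at most $-v^2/2-2vd\le2d^2$.
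\end{itemize}
In the last term of \eqref{split} we use $\ell\le L(U)$. In every case,
\[
E(H^2\ell)\le4d^2+\sum_{r=k-1}^kE\big[L(U)(H-\bar H_r)^2\big].
\]
Now integrate over $x$. In $L^2(dx)$ we have $\|h(\cdot-e)-h\|_2\le|e|\,\|h'\|_2$ for every real $e$. Minkowski's inequality then gives $\|\bar H_r-h\|_2\le\mu_r\|h'\|_2$, where $\mu_r=E(U^r|\varepsilon|)/E(U^r)$. The lemma follows with
\[
C=4(\mu_{k-1}+\mu_k)^2+\sum_{r=k-1}^kE\big[L(U)(|\varepsilon|+\mu_r)^2\big],
\]
which is finite by \eqref{mom2}.
\end{proof}

Suppose that $u(X,Y)\delta_{01}$ dominates $\delta_{01}$, and let $\bar u=(1+u)/2$. By \eqref{ell},
\[
\ell(\bar u)=\tfrac12\ell(u)+B\psi(u),\qquad
\psi(u)=\begin{cases}(1-u)^2/4,&k=2,\\ \ln\{(1+u)/(2\sqrt u)\},&k=1.\end{cases}
\]
The function $\psi$ vanishes at $1$ and increases strictly as $u$ moves away from $1$. Put
\[
J(a,b)=E\big[B\,\psi(u(X,Y))\big].
\]
Then $G_{\bar u}\ge J\ge0$ whenever $a\le b$. Apply Lemma \ref{hardy} to $\bar u$ and to the trapezoidal function $h$ that equals $1$ on $[b-t-M,\,b-t]$ and vanishes outside $[b-t-2M,\,b]$. Here $\int h'^2=1/t+1/M$. Letting $M\to\infty$, we obtain
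\begin{equation}\label{key}
\int_{-\infty}^{b-t}J(a,b)\,da\le\frac Ct\qquad\text{for all }b\in\mathbb R,\ t>0 .
\end{equation}
All three necessary conditions come from this inequality.

\begin{theorem}\label{nec}
Suppose that $\delta\in\mathcal A$ dominates $\delta_{01}$. Then $T=\ln\tau_2$ satisfies {\rm(T3)}. If $\delta\in\mathcal E_1$, it satisfies {\rm(T2)}. If $\delta\in\mathcal M_1$, it satisfies {\rm(T1)}.
\end{theorem}

\begin{proof}
Write $\delta=u(X,Y)\delta_{01}$. Conditioning on $T$ gives $J(a,b)=E\,J_0(a,b-T)$, where
\[
J_0(a,b)=E\big[B\,\psi(u(a+\varepsilon,b-W))\big].
\]
Since $\delta$ dominates, $\psi(u)>0$ on a bounded set of positive Lebesgue measure in $\mathbb R^2$. The densities of $\varepsilon$ and $W$ are positive and continuous, and so is $B$ as a function of $\varepsilon$. Hence $J_0$ is bounded away from zero on $[-1,0]^2$, and
\begin{equation}\label{lower}
J(a,t)\ge c\,P(t<T\le t+1),\qquad -1\le a\le0 .
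\end{equation}
Taking $b=t$ in \eqref{key} proves (T3).

If $\delta\in\mathcal E_1$, then $J(a,b)=J(0,b-a)$, and \eqref{key} reads
\begin{equation}\label{keyeq}
\int_t^\infty J(0,v)\,dv\le C/t .
\end{equation}
By \eqref{lower} the left side is at least $c\int_t^\infty P(v<T\le v+1)\,dv\ge c\,P(T>t+1)$. This proves (T2).

If $\delta\in\mathcal M_1$, then $u$ is a monotone function of $Z$, and $u(z_0)\ne1$ for some $z_0$. So $\psi(u)\ge c$ on $[z_0,\infty)$ or on $(-\infty,z_0]$. In the first case $\liminf_{v\to\infty}J(0,v)\ge cE(B)$, which contradicts \eqref{keyeq}. In the second case
\[
J(0,v)\ge c\,E[B;\,\varepsilon+W\ge-z_0]\;P(T>v).
\]
Therefore $tP(T>2t)\le\int_t^\infty P(T>v)\,dv\le C/t$, which is (T1).
\end{proof}

\begin{remark}\label{unrestricted}\rm
Without the order restriction, $\delta_{01}$ is admissible in $\mathcal A$ for every law of $\tau_2$. Indeed, if $G_u\ge0$ on all of $\mathbb R^2$, the trapezoid may be widened in both directions. This gives $\int J(a,b)\,da=0$, so $u=1$ almost everywhere.
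\end{remark}

\subsection{Three classes of improved estimators}
We now prove that each condition is sufficient. Each of (T1)--(T3) passes from $T$ to $\zeta$, because $P(W>t/2)=O(t^{-2})$ and
\begin{align*}
P(\zeta>t)&\le P(T>t/2)+P(W>t/2),\\
P(t<\zeta\le t+1)&\le\sup_{v\ge t/2}P(v<T\le v+1)+P(W>t/2).
\end{align*}

Consider an estimator $(1-g)\delta_{01}$, where $g=g(X,Y)$ and $|g|\le1/2$. From \eqref{ell} and the inequality $\ln(1-g)\ge-g-g^2$, its gain satisfies
\begin{equation}\label{gain}
G\ge E(Ag)-E(Bg^2),\qquad A=k(U^k-U^{k-1}).
\end{equation}
We have $E(A)=0$, and $A$ changes sign once, from negative to positive, as $\varepsilon$ increases. So $K(x)=E[A;\,\varepsilon\ge x]=-E[A;\,\varepsilon<x]$ is positive and continuous. By \eqref{mom2} and Markov's inequality,
\begin{equation}\label{Kbound}
K(x)+E\big[B;\,|\varepsilon|\ge|x|\big]\le C(1+|x|)^{-3},\qquad x\in\mathbb R .
\end{equation}
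The function $\widetilde K(x)=E\,K(x-\zeta)$ is also positive and continuous, and
\begin{equation}\label{step}
E[A;\,Z\le v]=\widetilde K(\Delta-v).
\end{equation}
Below, $z^+=\max(z,0)$, and no constant depends on the small number $\eta$.

\begin{theorem}\label{suf1}
Under {\rm(T1)}, for every sufficiently small $\eta>0$ the estimator
\[
\Big(1-\frac{\eta}{1+Z^+}\Big)\delta_{01}\in\mathcal M_1
\]
has smaller risk than $\delta_{01}$ at every $\sigma_1\le\sigma_2$.
\end{theorem}

\begin{proof}
Here $g=\eta\int_0^\infty\mathbf 1\{Z\le v\}(1+v)^{-2}\,dv$. Use \eqref{step} and keep only the range $\Delta\le v\le\Delta+1$. This gives $E(Ag)\ge c\eta(2+\Delta)^{-2}$. Splitting according to whether $Z\ge\Delta/2$, we also get
\[
E(Bg^2)\le\eta^2\Big\{\frac{4E(B)}{(2+\Delta)^2}+E[B;\,\varepsilon>\Delta/4]+E(B)P(\zeta>\Delta/4)\Big\}\le\frac{C\eta^2}{(2+\Delta)^2}.
\]
The result follows from \eqref{gain}.
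\end{proof}

When (T1) fails, a very small value of $S_2/S_1$ is too often caused by a large $\tau_2$. We therefore switch the correction off for $Z\le-N$. This contributes a negative term to $E(Ag)$, which is offset by enlarging the correction elsewhere. For integers $n\ge0$ put
\[
w_n=E(1+|n-\zeta|)^{-2},\qquad \bar w_n=\sum_{l\ge n}w_l .
\]

\begin{theorem}\label{suf2}
Under {\rm(T2)} there are $M>0$ and an integer $N\ge1$ such that, for every sufficiently small $\eta>0$, the estimator
\[
\Big(1-\eta\sum_{l\ge0}(w_l+Mw_{l+N})\,\mathbf 1\{-N<Z\le l\}\Big)\delta_{01}\in\mathcal E_1
\]
has smaller risk than $\delta_{01}$ at every $\sigma_1\le\sigma_2$.
\end{theorem}

\begin{proof}
Splitting according to whether $\zeta>n/2$, and using (T2), we find
\begin{equation}\label{wbar}
\bar w_n\le C\{P(\zeta>n/2)+(1+n)^{-1}\}\le C(1+n)^{-1}.
\end{equation}
Next use \eqref{Kbound}, \eqref{mom2} and the inequality $1+|x-\zeta|\le(1+|\varepsilon|)(1+|x-\zeta-\varepsilon|)$. They give a constant $C_1$ such that, for all $n\ge0$ and $n\le x<n+1$,
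\begin{equation}\label{wdom}
\widetilde K(x)\le C_1w_n,\qquad E\big[B(1+|x-\zeta-\varepsilon|)^{-2}\big]\le C_1w_n .
\end{equation}
Let $c_1=\min_{[0,1]}\widetilde K$. Choose $N$ with $C_1\bar w_N\le c_1/2$, and put $M=2C_1\bar w_0/c_1$. Then $C_1(\bar w_0+M\bar w_N)\le c_1M$.

Let $n\le\Delta<n+1$. By \eqref{step}, $E[A;\,-N<Z\le l]=\widetilde K(\Delta-l)-\widetilde K(\Delta+N)$. Keeping all the negative terms and only the positive term with $l=n$, we obtain
\[
E(Ag)\ge\eta\big\{c_1(w_n+Mw_{n+N})-C_1(\bar w_0+M\bar w_N)\,w_{n+N}\big\}\ge c_1\eta\, w_n .
\]
Since $g$ vanishes for $Z\le-N$, \eqref{wbar} shows that $0\le g\le C\eta(1+|Z|)^{-1}$. Hence $E(Bg^2)\le C\eta^2w_n$ by \eqref{wdom}, and \eqref{gain} completes the proof.
\end{proof}

When (T2) fails, Theorem \ref{nec} forces us to give up equivariance. We then build the correction from horizontal strips in the $(X,Y)$ plane. The left end of a strip produces a gain on one unit cell of the parameter space. Its right end, and the quadratic term in \eqref{gain}, produce losses, which we compensate by adding further strips. Condition (T3) makes this process converge.

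\begin{theorem}\label{suf3}
Under {\rm(T3)} some member of $\mathcal A$ dominates $\delta_{01}$.
\end{theorem}

\begin{proof}
\emph{Step 1: the estimators.} Let $\Lambda=\{(m,n)\in\mathbb Z^2:m\le n\}$, and let $N\ge1$ be an integer to be chosen. For a nonnegative array $\beta$ on $\Lambda$ put
\[
\beta_{\cdot n}=\sum_{m\le n}\beta_{mn},\qquad\|\beta\|=\sum_n\beta_{\cdot n},\qquad[\beta]=\sup_n\sum_{m\le n}(n+N-m)\beta_{mn}.
\]
We use only arrays for which these are finite. Define
\begin{equation}\label{strips}
g(x,y)=\sum_{(m,n)\in\Lambda}\beta_{mn}\,\mathbf 1\{m\le x<n+N,\ n\le y<n+1\}.
\end{equation}
For $(m,n)\in\mathbb Z^2$ let $g_{mn}$ be the value of $g$ on the cell $[m,m+1)\times[n,n+1)$. It is nondecreasing in $m$ for $m<n+N$, and zero for $m\ge n+N$. Consequently
\[
g_{mn}\le\beta_{\cdot n},\qquad\sum_mg_{mn}\le[\beta],\qquad(n+N-m)g_{mn}\le[\beta].
\]
The array $d_{mn}=g_{mn}^2+\beta_{\cdot n}\mathbf 1\{m=n+N\}$ on $\mathbb Z^2$ vanishes for $m>n+N$, and we have
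\begin{equation}\label{dbounds}
\sum_{m,n}g_{mn}^2\le\|\beta\|[\beta],\qquad\sum_{m,n}d_{mn}\le\|\beta\|(1+[\beta]),\qquad\sum_m(n+N-m)d_{mn}\le[\beta]^2 .
\end{equation}

\emph{Step 2: the gain.} Let $a\le b$, and let $(a,b)$ lie in the cell $(m,n)$. Then $(m,n)\in\Lambda$. By independence,
\[
E(Ag)=\sum_{(m',n')\in\Lambda}\beta_{m'n'}\{K(m'-a)-K(n'+N-a)\}\,P(n'\le Y<n'+1).
\]
Since $K$ and the density of $\zeta$ are positive and continuous, there is $c_2>0$, the same for all cells, with $K(m-a)P(n\le Y<n+1)\ge c_2$. Put $\pi_l=P(|\zeta-l|<1)$ and $\kappa_r=C(1+|r|)^{-3}$. By \eqref{Kbound}, if $C$ is large enough then for all integers $m',n'$,
\begin{gather*}
K(m'-a)\le c_2\kappa_{m'-m},\qquad E[B;\,m'\le X<m'+1]\le c_2\kappa_{m'-m},\\
P(n'\le Y<n'+1)\le\pi_{n-n'}.
\end{gather*}
In $E(Ag)$ keep all the negative terms and only the positive term with $(m',n')=(m,n)$. If $\|\beta\|\le1/2$, then \eqref{gain} yields
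\begin{equation}\label{Phi}
G(a,b)\ge c_2\{\beta_{mn}-(\Phi\beta)_{mn}\},\qquad
(\Phi\beta)_{mn}=\sum_{m',n'}d_{m'n'}\,\kappa_{m'-m}\,\pi_{n-n'},
\end{equation}
where $\Phi\beta$ is regarded as an array on $\Lambda$.

\emph{Step 3: bounds for $\Phi$.} We have $\sum_l\pi_l\le2$ and $\sum_r(1+|r|)\kappa_r<\infty$. Fix $N$ so large that $\sum_{r+l\ge N}\kappa_r\pi_l\le1/2$. In \eqref{Phi} write $r=m'-m$ and $l=n-n'$, so that
\begin{equation}\label{index}
n+N-m=l+r+(n'+N-m').
\end{equation}
For the terms with $m'=n'+N$, the constraint $m\le n$ says that $r+l\ge N$. These terms therefore contribute at most $\|\beta\|/2$ to $\|\Phi\beta\|$. This is where the order restriction is used. The remaining terms are bounded by \eqref{dbounds}, and so
\begin{equation}\label{Phi1}
\|\Phi\beta\|\le\tfrac12\|\beta\|+C_2\|\beta\|[\beta].
\end{equation}
Next, for each $n$, \eqref{index} gives
\[
\sum_{m\le n}(n+N-m)(\Phi\beta)_{mn}\le C\sum_{m',n'}d_{m'n'}\,\pi_{n-n'}\big\{1+(n-n')^++(n'+N-m')\big\}.
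\]
By (T3), $\sup_l(1+l^+)\pi_l<\infty$. So the first two terms in the braces contribute at most $C\sum d_{m'n'}$. The third contributes at most $C[\beta]^2\sum_l\pi_l$, by \eqref{dbounds}. Enlarging $C_2$ if necessary, we get
\begin{equation}\label{Phi2}
[\Phi\beta]\le C_2\big(\|\beta\|+\|\beta\|[\beta]+[\beta]^2\big).
\end{equation}

\emph{Step 4: iteration.} Let $\iota$ be the array equal to $1$ at $(0,0)$ and $0$ elsewhere, so that $\|\iota\|=1$ and $[\iota]=N$. Put $M=N+4C_2+1$, and take $0<\eta\le1/8$ with $C_2(4M+M^2)\eta\le1$. Define
\[
\beta^{(0)}=0,\qquad\beta^{(j+1)}=\eta\iota+\Phi\beta^{(j)} .
\]
If $\|\beta^{(j)}\|\le4\eta$ and $[\beta^{(j)}]\le M\eta$, then \eqref{Phi1} and \eqref{Phi2} give
\begin{align*}
\|\beta^{(j+1)}\|&\le3\eta+4C_2M\eta^2\le4\eta,\\
[\beta^{(j+1)}]&\le(N+4C_2)\eta+C_2(4M+M^2)\eta^2\le M\eta .
\end{align*}
These bounds therefore hold for all $j$. The map $\Phi$ preserves the entrywise order, so $\beta^{(j)}$ increases to an array $\beta$ with $\|\beta\|\le4\eta\le1/2$ and $[\beta]\le M\eta$. By monotone convergence, $\beta=\eta\iota+\Phi\beta$. For the corresponding function \eqref{strips}, inequality \eqref{Phi} gives $G(a,b)\ge0$ for all $a\le b$, and $G(a,b)\ge c_2\eta$ for $0\le a\le b<1$.
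\end{proof}

Together, Theorems \ref{nec}--\ref{suf3} give the main result for the smaller variance.

\begin{corollary}\label{main1}
Let $\tau_1,\tau_2$ be independent and let $T=\ln\tau_2$. Under either loss,
\begin{itemize}
\item[(i)] $\delta_{01}$ is inadmissible in $\mathcal M_1$ if and only if {\rm(T1)} holds;
\item[(ii)] $\delta_{01}$ is inadmissible in $\mathcal E_1$ if and only if {\rm(T2)} holds;
\item[(iii)] $\delta_{01}$ is inadmissible in $\mathcal A$ if and only if {\rm(T3)} holds.
\end{itemize}
\end{corollary}

\begin{remark}\rm
The estimator $\delta$ of Theorem \ref{suf3} depends on a choice of unit, and an irrelevant sample can supply that unit. Let $S_3\sim\sigma_3^2\chi^2_{m_3}$ be independent of the data, with $\sigma_3$ unknown and unrelated to $\sigma_1,\sigma_2$. The estimator $S_3\,\delta(S_1/S_3,S_2/S_3)$ is equivariant under a common change of scale. Its gain $E\,G(a-\ln S_3,\,b-\ln S_3)$ is nonnegative for $a\le b$ and positive for $a=b$. So if (T3) holds and (T2) fails, an equivariant improvement exists with the third sample but not without it.
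\end{remark}

\section{Estimation of $\sigma_2^2$}\label{sec3}
For the larger variance, the obstacle is that a small $\tau_1$ can inflate $S_1$. The relevant tail is therefore that of $-\ln\tau_1$.

\begin{theorem}\label{main2}
Let $\tau_1,\tau_2$ be independent and let $T=-\ln\tau_1$. Under either loss,
\begin{itemize}
\item[(i)] $\delta_{02}$ is inadmissible in $\mathcal M_2$ if and only if {\rm(T1)} holds;
\item[(ii)] $\delta_{02}$ is inadmissible in $\mathcal E_2$ if and only if {\rm(T2)} holds;
\item[(iii)] $\delta_{02}$ is inadmissible in $\mathcal A$ if and only if {\rm(T3)} holds.
\end{itemize}
Dominating estimators are given by $(1+g)\delta_{02}$, with $g$ constructed as in Theorems \ref{suf1}, \ref{suf2} and \ref{suf3}, respectively.
\end{theorem}

\begin{proof}
Put $X=-\ln S_2$, $Y=-\ln S_1$, $a=-\ln\sigma_2^2$, $b=-\ln\sigma_1^2$, $\varepsilon=\ln(\tau_2/V_2)$ and $W=\ln V_1$. Then $X=a+\varepsilon$ and $Y=b-T-W$. The restriction is again $a\le b$, and $Z=Y-X$ is again $\ln(S_2/S_1)$. Now $U=\alpha_2e^{-\varepsilon}$. The independence and density properties listed at the start of Section \ref{sec2} hold, as do \eqref{mom2} and \eqref{ell}. The proofs of Lemma \ref{hardy} and Theorem \ref{nec} use nothing else, apart from Lemma \ref{baee} and the fact that $U$ is a positive continuous function of $\varepsilon$. This proves necessity.

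For the estimator $(1+g)\delta_{02}$, inequality \eqref{gain} holds with $A=k(U^{k-1}-U^k)$. This variable has mean zero and changes sign from negative to positive as $\varepsilon$ increases. Hence $K$ and $\widetilde K$ are positive and continuous and satisfy \eqref{Kbound} and \eqref{step}. The three constructions then apply without change.
\end{proof}

\section{Dependent mixing variables}\label{sec4}
First let the mixing variables be $\tau_0\tau_1$ and $\tau_0\tau_2$, where $\tau_0,\tau_1,\tau_2$ are independent and $\tau_0$ also satisfies \eqref{moment}. The common factor does not affect $Z$. It replaces $U$ by $U_0U$, where $U_0$ is independent of $(U,Z)$ and $E(U_0^k)=E(U_0^{k-1})$. By \eqref{ell}, the gain of every equivariant estimator is multiplied by $E(U_0)$. This gives the following extension, which contains the model of \citet{BP26} as the case $\tau_1=\tau_2=1$.

\begin{corollary}
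Parts {\rm(i)} and {\rm(ii)} of Corollary \ref{main1} and Theorem \ref{main2} remain true, with the same $T$, in the presence of a common factor $\tau_0$.
\end{corollary}

Next let $(\tau_1,\tau_2)$ have any joint distribution. Put $R=\tau_2/\tau_1$, and assume in addition to \eqref{moment} that
\begin{equation}\label{light}
E\big[(1+\tau_i^{-k})(R^{\lambda_0}+R^{-\lambda_0})\big]<\infty\qquad\text{for some }\lambda_0>0 .
\end{equation}
Heavy tails are then no obstacle, but the dependence can be one. An analogue for ordered bivariate normal means is the exceptional correlation in Example 2.3.1 of \citet{GM23}. Let $s=1$ if $i=1$ and $s=-1$ if $i=2$, and define
\[
\Psi_i(\lambda)=\Big(1+\frac{2s\lambda}{m_i+2k-2}\Big)\frac{E(\tau_i^{-k}R^\lambda)}{E(\tau_i^{-k})}-\frac{E(\tau_i^{1-k}R^\lambda)}{E(\tau_i^{1-k})},\qquad|\lambda|<\lambda_0 .
\]

\begin{theorem}\label{dep}
Assume \eqref{light}.
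\begin{itemize}
\item[(i)] If $\Psi_i$ vanishes identically, then at every parameter point $\delta_{0i}$ has strictly smaller risk than any member of $\mathcal E_i$ that is not almost everywhere equal to it.
\item[(ii)] Otherwise, there are $\lambda,N,\eta>0$ with $\Psi_i(\lambda)\neq0$ such that
\[
\Big(1-\eta\operatorname{sgn}\Psi_i(\lambda)\,\min\{1,e^{-\lambda(Z+N)}\}\Big)\delta_{0i}\in\mathcal M_i
\]
has smaller risk than $\delta_{0i}$ at every $\sigma_1\le\sigma_2$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $Z=\Delta-D$, where $D=\ln(RV_1/V_2)$. Inequality \eqref{gain} does not use independence. It holds for $(1-sg)\delta_{0i}$ with $A=ks(U^k-U^{k-1})$. By \eqref{light}, $F(\lambda)=E(Ae^{\lambda D})$ is finite and analytic near zero. By Lemma \ref{baee},
\[
F(\lambda)=ks\,E(U^k)\Big\{\frac{E(U^ke^{\lambda D})}{E(U^k)}-\frac{E(U^{k-1}e^{\lambda D})}{E(U^{k-1})}\Big\}.
\]
Now $V_1$, $V_2$ and $(\tau_1,\tau_2)$ are independent, and $E(V_i^{x+1})=(m_i+2x)E(V_i^x)$. Hence $F(\lambda)$ equals $s\Psi_i(\lambda)$ times a positive factor.

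(i) Uniqueness of Laplace transforms gives $E(A\mid Z)=0$. By \eqref{ell}, the conditional gain of $u(Z)\delta_{0i}$ given $Z$ is then $-(1-u)^2E(U\mid Z)$ for $k=2$, and $-L(u)$ for $k=1$. Both are negative unless $u=1$.

(ii) By analyticity we can choose a small $\lambda>0$ with $F(\lambda)\ne0$ and $E(Be^{2\lambda D})<\infty$. Put $q=e^{-\lambda(\Delta+N)}\le e^{-\lambda N}$. The stated estimator is $(1-sg)\delta_{0i}$ with
\[
g=\eta\,q\operatorname{sgn}F(\lambda)\,\min\{q^{-1},e^{\lambda D}\}.
\]
By dominated convergence, if $N$ is large then $E(Ag)\ge\eta q|F(\lambda)|/2$ for all $\Delta\ge0$. Also $E(Bg^2)\le\eta^2q^2E(Be^{2\lambda D})$. So the gain is positive for all $\Delta\ge0$ when $\eta$ is small.
\end{proof}

\section{Application to multivariate $t$ and heavier-tailed distributions}\label{sec5}
Population $i$ is multivariate $t$ when $\tau_i\sim\chi^2_{\nu_i}/\nu_i$, and then \eqref{moment} holds if $\nu_i>2k$. For two independent $t$ samples, (T1) holds whatever the degrees of freedom of the other sample. So a monotone improvement exists, in agreement with \citet{KS94} and \citet{GM23}.

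The other cases arise for the mixing law that \citet{HIS22} proposed for robust regression. Let $0<\omega\le1$ and $\gamma>0$. Suppose that $1/\tau_1$ equals $1$ with probability $1-\omega$, and otherwise has the density
\begin{equation}\label{EH}
\frac{\gamma}{(1+x)\{1+\ln(1+x)\}^{1+\gamma}},\qquad x>0 .
\end{equation}
For $T=-\ln\tau_1$ and $t>0$ we have $P(T>t)=\omega\{1+\ln(1+e^t)\}^{-\gamma}$, which is asymptotic to $\omega t^{-\gamma}$. Also $P(t<T\le t+1)=O(t^{-1-\gamma})$. Theorem \ref{main2} gives the following.

\begin{corollary}
Let population $2$ be normal, or multivariate $t$ with $\nu_2>2k$. Let population $1$ be independent of it, with the mixing law above. For all $m_1$, $m_2$ and $\omega$:
\begin{itemize}
\item[(i)] if $\gamma\ge2$, a monotone equivariant estimator dominates $\delta_{02}$;
\item[(ii)] if $1\le\gamma<2$, an equivariant estimator dominates $\delta_{02}$, but no monotone one does;
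\item[(iii)] if $0<\gamma<1$, then $\delta_{02}$ is inadmissible in $\mathcal A$, but no equivariant estimator dominates it.
\end{itemize}
\end{corollary}

The default value in \citet{HIS22} is $\gamma=1$, which lies exactly on the boundary for equivariant improvement. For an example of the remaining case, replace \eqref{EH} by the law with mass $1/\{n(n+1)\}$ at $e^{n^3}$, $n\ge1$. Then (T3) fails, and $\delta_{02}$ is admissible in $\mathcal A$, however small $\omega$ is.

Finally we illustrate Theorem \ref{dep}. Let $\tau_1\sim\chi^2_\nu/\nu$ with $\nu>2k$, and let $\tau_2=\tau_1^\rho$. The value $\rho=1$ gives the multivariate $t$ model of \citet{BP26}. From $E(\tau_1^{x+1})=(1+2x/\nu)E(\tau_1^x)$ we obtain
\[
\Psi_1(\lambda)=2\lambda\Big(\frac1{m_1+2k-2}-\frac{\rho-1}{\nu-2k}\Big)\frac{E\big(\tau_1^{(\rho-1)\lambda-k}\big)}{E(\tau_1^{-k})}.
\]

\begin{corollary}
In this model put $\rho_0=1+(\nu-2k)/(m_1+2k-2)$.
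\begin{itemize}
\item[(i)] If $\rho<\rho_0$, then $\delta_{01}$ is dominated by a smaller estimator in $\mathcal M_1$.
\item[(ii)] If $\rho=\rho_0$, then $\delta_{01}$ is the best member of $\mathcal E_1$ at every parameter point.
\item[(iii)] If $\rho>\rho_0$, then $\delta_{01}$ is dominated by a larger estimator in $\mathcal M_1$.
\end{itemize}
\end{corollary}

For example, take squared error loss with $\nu=5$ and $m_1=8$, one of the settings simulated by \citet{BP26}. Then $\rho_0=1.1$. Replacing $\tau_2=\tau_1$ by $\tau_2=\tau_1^{1.1}$ removes every equivariant improvement.

\section{Conclusions}
When two normal scale mixtures have independent mixing variables, the value of the order restriction is decided by one tail of the other population's mixing law. We found the exact conditions for a monotone improvement, an equivariant improvement, and an improvement by any location invariant estimator. The three conditions are distinct. In particular, the truncated and Brewster--Zidek type estimators can all fail while the BAEE is still inadmissible. For dependent mixing variables with light tails, we identified the joint laws under which no equivariant improvement exists. Our estimators settle the question of existence; we have not optimized their constants or the size of their gain. Admissibility in the full class $\mathcal A$ under general dependence is not settled here.

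\end{document}
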